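# Efficient estimation of the dose-response relationship using exposure data without a parametric dose-exposure model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized dose-finding trial, residuals from a dose-exposure model can be used as a control variable in an ANCOVA adjustment. Wang, Zhang and Tiwari (2025a) showed that the resulting estimator is consistent and asymptotically normal, with an unspecified variance, when a parametric dose-exposure model is correct. We determine how much precision exposure data can provide and construct an estimator that attains it. The estimator is efficient in the parametric setting without any model or smoothness for the response. Our main result removes the parametric dose-exposure model. It is enough that the effect of dose on mean exposure has Hölder smoothness $s>q/2$ in the $q$ covariates. The residuals are taken from local fits of equal size in all arms, so that their estimation bias cancels. The exponent is sharp: for $s<q/2$, the local minimax variance equals that of a trial in which exposure was never measured. Exact calculations illustrate the gain and show that the existing adjustment can be worse than no adjustment, even with correct models.

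## 1 Introduction

Dose-finding trials usually record drug exposure as well as response. Exposure is affected by dose, so it cannot be treated as a baseline covariate. However, the part of exposure that dose does not explain may carry information on unobserved prognostic factors.

Wang, Zhang and Tiwari (2025a), hereafter WZT, proposed to use this part as a control variable (CV) in an analysis of covariance (ANCOVA). They fit a separable parametric dose-exposure (DE) model and include its residuals in a working dose-response (DR) model. Their Proposition 1 states that the adjusted mean at each dose is consistent and asymptotically normal for any working DR model. It does not give the variance, and it requires the parametric DE model to be correct.

We improve this result in three ways.

1. In the same setting, we give the efficiency bound and an estimator that attains it. The response regression need not be modeled correctly or be smooth.
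2. We replace the parametric DE model by a smoothness condition of order $s>q/2$ on the dose effect alone. The estimator remains asymptotically normal, uniformly over the model, and it remains efficient. It does not use $s$.
3. We prove that for $s<q/2$ no estimator gains from exposure data in the local minimax sense.

The first result adapts established semiparametric methods. The second and third are the main contributions.

Section 2 gives the models and related work, and Section 3 describes the estimator. Its properties are stated in Section 4 and illustrated in Section 5. All proofs are in the Appendix.

## 2 Dose-exposure-response models and relevant work

### 2.1 Models

We observe $n$ independent copies of $O=(X,D,C,Y)$, consisting of covariates, dose, exposure and response. Dose $d_k$ is assigned with known probability $\pi_k>0$, $k=1,\dots,K$. Let $I_k=1(D=d_k)$ and $\mu_k=E(Y\mid D=d_k)$. The target is $\theta=\sum_kc_k\mu_k$ for given constants $c_k$, which covers single means and dose contrasts. The unadjusted estimator $\sum_kc_k\bar y_k$ has influence function
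$$\psi=\sum_k c_kI_k(Y-\mu_k)/\pi_k .$$

**Assumption 1:** $D\perp X$, $X\in[0,1]^q$, and $E(C^4+Y^4)\le M$.

**Assumption 2:** $C=h(D,X)+V$, where $E(V\mid X)=0$ and $V\perp D\mid X$.

Hence $(X,V)\perp D$. The conditional law of $Y$ given $(X,D,C)$ is unrestricted, which allows confounding and direct effects of dose. We use one of the following two assumptions on $h$. The first is the setting of WZT, with technical conditions made explicit.

**Assumption 3P:** $h=h(\cdot,\gamma_0)$ for a known family whose derivatives of orders one to three in $\gamma$ are uniformly bounded near $\gamma_0$. With $\dot h=\partial h/\partial\gamma$ at $\gamma_0$, the matrix $\Gamma=E\dot h\dot h^\top$ is nonsingular. The least squares (LS) estimator $\hat\gamma$ is consistent.

**Assumption 3N:** $q\ge1$ and $X$ has a density between $1/M$ and $M$. Each dose effect $\tau_k=h(d_k,\cdot)-h(d_1,\cdot)$ has Hölder norm of order $s$ at most $M$.

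The Hölder norm bounds the derivatives up to order $s_0=\lceil s\rceil-1$, together with the $(s-s_0)$-Hölder constants of those of order $s_0$. Let $\mathcal N_s$ be the set of laws satisfying Assumptions 1, 2 and 3N. No smoothness is imposed on $h(d_1,\cdot)$, on the law of $V$ given $X$, or on the response regression.

### 2.2 Control variables and covariate adjustment

The CV idea comes from triangular instrumental variable models (Imbens and Newey, 2009). Assumption 2 is also a location-shift structural distribution model (Vansteelandt and Joffe, 2014). Athey et al. (2023) use a shift model for the primary outcome of a trial, whereas here it concerns only an auxiliary variable.

If $V$ were observed, the theory of covariate adjustment would apply directly (Zhang et al., 2008; Lin, 2013). Ashby et al. (2024) treat this case for a post-randomization variable that treatment does not affect. When $V$ is estimated, the first stage contributes to the variance. Wang, Zhang and Tiwari (2025b) found that this can remove the whole gain in linear models.

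### 2.3 Estimation with an estimated first stage

The correction for a first stage is of the type derived by Newey (1994). Brown and Newey (1998) study efficient estimation of expectations in semiparametric models. Choosing adjustment coefficients to minimize an estimated variance follows Rubin and van der Laan (2008); see also Sarfati and Vilfort (2026). Our parametric result combines these ideas.

General results for nonparametrically generated covariates impose smoothness on the second-stage regression as well (Mammen et al., 2016). We avoid this by undersmoothing, as in Newey and Robins (2018), and by using a symmetry between the arms. Our lower bound uses the random-sign mixtures of Robins et al. (2009). In their problems smoothness determines the rate. Here the root-$n$ rate is always available, and smoothness determines the constant.

## 3 An efficient adjustment for the control variable

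Write $\mathbb E_n$ for a sample mean and a prime for differentiation in $v$. Let $\phi$ range over
$$\frac{\cos\{\omega^\top(x,v)\}}{1+|\omega|^2},\qquad \frac{\sin\{\omega^\top(x,v)\}}{1+|\omega|^2},\qquad \omega\in\mathbb Q^{q+1}.$$
By uniqueness of Fourier transforms, their span is dense in $L_2$ of every finite measure. Functions from a preferred working model may be added, provided $|\phi|,|\phi'|,|\phi''|\le1$.

The *working terms* $u_1,u_2,\dots$ are a fixed enumeration of the functions $(I_k-\pi_k)\phi(X,V)$. Under Assumption 3P we also include the functions $\phi(X,0)V$. All have mean zero. Put $\mathbf u=(u_1,\dots,u_p)^\top$.

Under Assumption 3P set $m=n$. Under Assumption 3N choose an integer $m$ with $\log n\le m=n^{o(1)}$. In both cases let $p\to\infty$ with $p^6=o(m)$. The algorithm is as follows.

1. Compute residuals $\hat V_i$ and a smoothing matrix $H$.
   - Under Assumption 3P, use the LS residuals. Let $H$ be the hat matrix for the regressors $\partial_\gamma h(D_i,X_i,\hat\gamma)$.
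   - Under Assumption 3N, divide $[0,1]^q$ into cubes of side $b=1/\lfloor(n/m^2)^{1/q}\rfloor$. A *stratum* is the set of subjects with the same cube and dose. Arrange each stratum in a circle by subject index. The *window* $w(i)$ consists of subject $i$ and the next $m-1$ subjects. For any variable $F$, let $(HF)_i$ be the fitted value at $X_i$ from the LS fit of a polynomial of degree $\lfloor q/2\rfloor$ in $w(i)$. Set $\hat V_i=C_i-(HC)_i$. If some stratum has fewer than $2m$ subjects, make no adjustment.
2. With $\hat{\mathbf u}_i=\mathbf u(D_i,X_i,\hat V_i)$ and $\hat{\mathbf u}'_i=\mathbf u'(D_i,X_i,\hat V_i)$, form the corrected terms
$$\hat Z_i=\hat{\mathbf u}_i-\hat V_i\,(H\hat{\mathbf u}')_i .$$
3. Let $\hat\psi$ be $\psi$ with $\bar y_k$ in place of $\mu_k$. Find $\hat\beta$ minimizing $\mathbb E_n(\hat\psi-\beta^\top\hat Z)^2+|\beta|^2/p$.
4. Report
$$\hat\theta=\sum_kc_k\bar y_k-\hat\beta^\top\mathbb E_n\hat{\mathbf u},\qquad \hat\sigma^2=\mathbb E_n(\hat\psi-\hat\beta^\top\hat Z)^2 . \tag{1}$$

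The equal window size is the key feature of Step 1. A window residual has error of order $m^{-1/2}$. This gives a nonlinear function of it a bias of order $1/m$, far larger than $n^{-1/2}$. But if the dose effects are polynomials on a cube, then $(X_i,\hat V_i)$ has exactly the same law in every arm of that cube. The bias therefore cancels between arms.

## 4 Asymptotic properties

Let $\mathcal G$ be the span of the components of $\dot h$ under Assumption 3P, and the space of all square-integrable functions of $(D,X)$ under Assumption 3N. Let $\Pi$ be the $L_2$ projection onto $\mathcal G$, and define
$$Z(u)=u-V\,\Pi u'. \tag{2}$$
Let $\mathcal Z$ be the closed span of $Z(u_1),Z(u_2),\dots$. Let $e_*$ be the residual from projecting $\psi$ on $\mathcal Z$, and put $\sigma_*^2=Ee_*^2$.

Define $\sigma_X^2$ in the same way, with $\mathcal Z$ replaced by $\{u(D,X):E(u\mid X)=0\}$. This is the usual efficiency bound without exposure data. The working terms include functions free of $v$, so $\sigma_*^2\le\sigma_X^2\le E\psi^2$.

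**Proposition 1:** Suppose Assumptions 1 and 2 hold.

1. Under Assumption 3P, $\sqrt n(\hat\theta-\theta)=\sqrt n\,\mathbb E_ne_*+o_p(1)$ and $\hat\sigma^2\to\sigma_*^2$ in probability.
2. Let $s>q/2$, and let the data follow any sequence of laws $Q_n\in\mathcal N_s$. There are mean-zero functions $e_n$, with $\sigma_n^2=E_{Q_n}e_n^2\le E_{Q_n}\psi^2$, such that
$$\sqrt n\{\hat\theta-\theta(Q_n)\}=\sqrt n\,\mathbb E_ne_n+o_p(1),\qquad \hat\sigma^2-\sigma_n^2=o_p(1).$$
If $\liminf\sigma_n>0$, then $\sqrt n\{\hat\theta-\theta(Q_n)\}/\hat\sigma$ converges in law to $N(0,1)$.
3. If in addition $Q_n\to P\in\mathcal N_s$ in total variation (TV), then $\limsup\sigma_n^2\le\sigma_*^2(P)$.

The CV need not have a density for these results. The proof shows that $e_n-\psi$ is a function of $(X,D,C)$. Wald intervals therefore have correct asymptotic coverage uniformly over the laws in $\mathcal N_s$ for which $E\operatorname{var}(\psi\mid X,D,C)$ exceeds a fixed positive constant.

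For optimality we need a condition on the true law. Call $P$ *regular* if $V$ has a conditional density $f(v\mid x)$ that is absolutely continuous in $v$ and bounded away from zero on compact sets, and if $E(V^2\mid X)$ and $E(\ell^2\mid X)$ are bounded. Here $\ell=-f'/f$ is the location score.

**Proposition 2:** Let $P$ be regular and satisfy Assumptions 1 and 2.

1. Under Assumption 3P, $\sigma_*^2$ is the semiparametric efficiency bound, so $\hat\theta$ is efficient.
2. Under Assumption 3N, put $\nu_k=E(Y\mid D=d_k,X,V)$ and
$$r_k=\nu_k-E(\nu_k\mid X)-\ell\,\frac{E(\nu_k\ell\mid X)}{E(\ell^2\mid X)} .$$
Then
$$\sigma_*^2=\sigma_X^2-E\Big\{\sum_k\frac{c_k^2r_k^2}{\pi_k}-\Big(\sum_kc_kr_k\Big)^2\Big\}. \tag{3}$$
If $s>q/2$, then $\sqrt n(\hat\theta-\theta)$ converges in law to $N(0,\sigma_*^2)$.

For a single mean $\mu_k$, the gain in (3) is $(1/\pi_k-1)Er_k^2$. It vanishes exactly when $\nu_k$ is affine in $\ell$ given $X$. With a normal CV, only the nonlinear part of the response regression helps.

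Our last result shows that the condition on $s$ cannot be lowered. Define the local minimax variance
$$\mathcal R_s(P)=\lim_{L\to\infty}\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf_T\ \sup_{Q\in\mathcal N_s:\ \mathrm{TV}(Q,P)\le\delta}E_Q\min\big[L,\ n\{T-\theta(Q)\}^2\big],$$
where $T$ ranges over all estimators based on $O_1,\dots,O_n$.

**Proposition 3:** Let $P$ be regular with $Y$ bounded. Suppose it satisfies Assumptions 1, 2 and 3N with some constant $M'<M$. Then
$$\mathcal R_s(P)=\begin{cases}\sigma_*^2(P),& s>q/2,\\ \sigma_X^2(P),& s<q/2.\end{cases}$$
The first value is attained by $\hat\theta$. The second is attained by an estimator that ignores exposure.

The proofs have four steps.

1. We reduce the behavior of (1) to two approximation errors.
2. We bound these errors, using the symmetry of the windows in the nonparametric case.
3. We identify $\mathcal Z$ as the orthogonal complement of the tangent space.
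4. For $s<q/2$, we show that a rough dose effect can depend on a hidden sign, which makes the shift restriction locally uninformative.

## 5 Numerical examples

We first need the variance of the WZT estimator of $\mu_k$. Suppose its fitted working model converges at the root-$n$ rate to $g(X,V)$, and is smooth enough for a second-order expansion in $v$ and the coefficients. The expansion in Section A.2 gives the influence function
$$\psi-Z(u),\qquad u=(I_k/\pi_k-1)(g-Eg). \tag{4}$$
At a regular law $Z(u)\in\mathcal Z$ by Section A.4, so its variance is at least $\sigma_*^2$.

**A linear response.** WZT simulate equal allocation to $D=1,2,3$, with $C=D+V$ and
$$Y=C+b_1\exp(C+b_2V)+0.5V+\varepsilon,$$
where $V$ and $\varepsilon$ are independent standard normal variables. Take $b_1=0$, the DE model $\gamma D$, and a linear working model. Then $E\psi^2=9.75$. Formula (4) gives the variance
$$3+2.25\{1+\tfrac67(k-2)+\tfrac3{14}(k-2)^2\},$$
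while $\sigma_*^2=3+27k^2/56$. The ratios to the unadjusted variance are as follows.

| | $\mu_1$ | $\mu_2$ | $\mu_3$ |
|---|---|---|---|
| WZT, simulated (ANCOVA II, $n=100$) | 0.37 | 0.50 | 0.77 |
| WZT, asymptotic, from (4) | 0.390 | 0.538 | 0.786 |
| Estimator (1), asymptotic | 0.357 | 0.505 | 0.753 |

Formula (4) accounts for the dependence on dose seen in their simulation. It also shows that their estimator is inefficient even when both models are correct.

**A nonlinear response.** In the same design take $b_1=0.3$ and $b_2=0.2$, add an independent uniform covariate, and assume only 3N. With $\lambda=1+b_2$,
$$Er_k^2=b_1^2e^{2k+\lambda^2}(e^{\lambda^2}-1-\lambda^2).$$
At the highest dose this is $272.9$, and the response variance is $541.4$. The variance ratio is therefore $0.66$, without a parametric DE model.

**A binary response.** Take two equally likely doses, no covariates, and a separate exposure mean for each dose. Let $V$ be standard logistic with distribution function $F$, and let $P(Y=1\mid D,V)=F(V)$. The unadjusted variance for $\mu_1$ is $1/2$. With the correct logistic working model, (4) equals
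$$2I_1\{Y-F(V)\}+F(V)-\tfrac12+(2I_1-1)V/6 .$$
Its variance is $5/12+\operatorname{var}(V)/36\approx0.508$. The WZT adjustment is thus worse than none, although adjusting for the true $V$ would give $5/12$. Here $\sigma_*^2=1/2$, because $F(V)$ is affine in $\ell=2F(V)-1$.

## 6 Discussion

Exposure data can improve a DR estimate without a parametric DE model or a model for the response. The available gain is given by (3). All of it is attainable when the dose effect has more than $q/2$ derivatives, and none of it is attainable in the local minimax sense when it has fewer. We have not settled the boundary case $s=q/2$. The threshold relies on leaving the law of $V$ given $X$ unrestricted, and stronger assumptions on that law may lower it.

The results are asymptotic. The slow growth of $p$ was chosen to keep the proofs short, and we have not studied tuning in small trials. Assumption 2 also remains essential: as with the WZT estimator, the adjustment can be biased if dose changes the shape of the exposure distribution.

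## Appendix: Supplementary to Section 4

The symbol $\lesssim$ hides constants that do not depend on $n$ or on the working term. In Sections A.1 and A.3 the law may vary with $n$, and the constants are uniform over $\mathcal N_s$.

### A.1 The regression step

**Lemma 1:** Let $Z=Z_n(O)\in\mathbb R^p$ have mean zero and coordinates with uniformly bounded fourth moments. Suppose $m\le n$, $p^6=o(m)$, and
$$\sqrt n\,|\mathbb E_n(\hat{\mathbf u}-Z)|+\big(\mathbb E_n|\hat Z-Z|^2\big)^{1/2}=O_p\big(\sqrt{p/m}\big). \tag{5}$$
Let $\beta_n$ minimize $E(\psi-\beta^\top Z)^2+|\beta|^2/p$, and put $e_n=\psi-\beta_n^\top Z$. Then the conclusions of Proposition 1(2) hold. Moreover,
$$\sigma_n^2\le E(\psi-\beta^\top Z)^2+|\beta|^2/p\quad\text{for every }\beta. \tag{6}$$

*Proof.* Inequality (6) follows from the definition of $\beta_n$. Comparison with $\beta=0$ gives $\sigma_n^2\le E\psi^2$ and $|\beta_n|\lesssim\sqrt p$.

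Let $\Sigma=EZZ^\top+p^{-1}\mathrm{Id}$ and $\hat\Sigma=\mathbb E_n\hat Z\hat Z^\top+p^{-1}\mathrm{Id}$. Note that $\mathbb E_n(\hat\psi-\psi)^2=O_p(1/n)$. By (5) and the inequalities of Chebyshev and Cauchy–Schwarz,
$$\|\hat\Sigma-\Sigma\|=O_p(p/\sqrt m),\qquad |\mathbb E_n\hat Z\hat\psi-EZ\psi|=O_p(\sqrt{p/m}).$$
Since $\|\hat\Sigma^{-1}\|\le p$,
$$\hat\beta-\beta_n=\hat\Sigma^{-1}\{\mathbb E_n\hat Z\hat\psi-EZ\psi-(\hat\Sigma-\Sigma)\beta_n\}=O_p(p^{5/2}m^{-1/2}).$$
Also $\sqrt n|\mathbb E_n\hat{\mathbf u}|=O_p(\sqrt p)$. It follows that
$$\sqrt n\,|\hat\beta^\top\mathbb E_n\hat{\mathbf u}-\beta_n^\top\mathbb E_nZ|+\{\mathbb E_n(\hat\psi-\hat\beta^\top\hat Z-e_n)^2\}^{1/2}=O_p(p^3m^{-1/2})=o_p(1).$$
Together with $\sum_kc_k\bar y_k-\theta=\mathbb E_n\psi+O_p(1/n)$, this gives the expansion of $\hat\theta$. Finally, $Ee_n^4\lesssim p^4=o(n)$. This yields $\mathbb E_ne_n^2-\sigma_n^2=o_p(1)$, and also Lyapunov's condition when $\liminf\sigma_n>0$. ∎

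### A.2 Proof of Proposition 1(1)

Take $Z=(Z(u_1),\dots,Z(u_p))^\top$. The functions $\Pi u_j'$ are uniformly bounded, so the moment conditions of Lemma 1 hold. Expanding the LS normal equations gives
$$0=\mathbb E_n\dot hV+\mathbb E_n(\ddot hV-\dot h\dot h^\top)(\hat\gamma-\gamma_0)+O_p(|\hat\gamma-\gamma_0|^2).$$
As $E\ddot hV=0$, we obtain $\hat\gamma-\gamma_0=\Gamma^{-1}\mathbb E_n\dot hV+O_p(1/n)$. Uniformly in $i$,
$$\hat V_i=V_i-\dot h_i^\top(\hat\gamma-\gamma_0)+O_p(1/n).$$
Since $|u_j'|,|u_j''|\le1$ and $\mathbb E_n\mathbf u'\dot h^\top-E\mathbf u'\dot h^\top=O_p(\sqrt{p/n})$,
$$\mathbb E_n\hat{\mathbf u}=\mathbb E_n\mathbf u-E(\mathbf u'\dot h^\top)\Gamma^{-1}\mathbb E_n\dot hV+O_p(\sqrt p/n)=\mathbb E_nZ+O_p(\sqrt p/n).$$
The same bounds show that $\hat{\mathbf u}_i-\mathbf u_i$ and $(H\hat{\mathbf u}')_i-(\Pi\mathbf u')_i$ are $O_p(\sqrt{p/n})$, uniformly in $i$. Thus (5) holds with $m=n$.

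Applying (6) to fixed finite combinations of working terms gives $\limsup\sigma_n^2\le\sigma_*^2$. Since $e_n-e_*\in\mathcal Z$ and $e_*\perp\mathcal Z$, we have $E(e_n-e_*)^2=\sigma_n^2-\sigma_*^2\to0$. This proves part 1.

To obtain (4), apply the expansion of $\mathbb E_n\hat{\mathbf u}$ to the single function $u$ given there. Estimating the working coefficients has no first-order effect, because $I_k/\pi_k-1$ has mean zero and is independent of $(X,V)$. ∎

### A.3 Proof of Proposition 1(2) and 1(3)

**Notation.** Let $W=C-\sum_kI_k\tau_k(X)$, so that $(X,W)\perp D$. For a cube $A$, write $E_A$ for expectation given $X\in A$. Let $z(x)$ be a basis of the polynomials of degree at most $\lfloor q/2\rfloor$ that is orthonormal under $E_A$. After rescaling $A$ to the unit cube, the conditional density of $X$ lies between $M^{-2}$ and $M^2$. Hence $|z|\lesssim1$ on $A$.

On each cube $A$ put $\Pi_nF=z^\top E_A(zF)$. This is an orthogonal projection in $L_2$, and it is uniformly bounded in $L_4$ and $L_\infty$. Define
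$$U=W-\Pi_nW,\qquad \kappa_A=1+E_AU^4 .$$
Then $E_A(zU)=0$, and $\kappa_A$ has bounded mean over the cube of a random subject.

Fix a working term $\tilde I\phi$, where $\tilde I=I_k-\pi_k$. Write $\lambda_A=E_A\{z\,\phi'(X,U)\}$, and take the corresponding coordinate of $Z$ to be
$$\tilde I\{\phi(X,U)-U\,z^\top\lambda_A\}. \tag{7}$$
It has mean zero and bounded fourth moment. To verify (5), it suffices to show that both errors have second moment $O(1/m)$ in this coordinate, on a common event of probability tending to one.

There are at most $Kn$ strata, each with expected size at least a constant times $m^2$. Since $m\ge\log n$, Chernoff's bound shows that, with probability tending to one, all have at least $2m$ subjects. We work on this event and condition on the cubes and doses of all subjects. The pairs $(X_i,U_i)$ are then independent, and their laws depend only on the cubes.

**Removing the dose effect.** Put $s'=\min(s,\lfloor q/2\rfloor+1)>q/2$. On each cube, $\tau_k$ is within $O(b^{s'})$ of a polynomial of the fitted degree. The matrix $H$ reproduces such polynomials. Each of its rows has at most $m$ nonzero entries and Euclidean norm at most one. Therefore $\tilde V_i=U_i-(HU)_i$ satisfies
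$$|\hat V_i-\tilde V_i|\lesssim\sqrt m\,b^{s'}\lesssim(nm)^{-1/2}. \tag{8}$$
The last inequality uses $b^{s'}=n^{-s'/q+o(1)}$ and $m=n^{o(1)}$. This is the only use of $s>q/2$.

**Expansion within a window.** For a subject $i$ in cube $A$, let
$$G_i=\frac1m\sum_{j\in w(i)}z_jz_j^\top,\qquad \xi_i=\frac1m\sum_{j\in w(i)}z_jU_j,\qquad \eta_i=z_i\phi'(X_i,U_i)-\lambda_A .$$
The $\eta_i$ are bounded and have mean zero. Fourth-moment bounds for independent sums give
$$E|\xi_i|^4\lesssim\kappa_A/m^2,\qquad E\|G_i-\mathrm{Id}\|^4\lesssim1/m^2 .$$
Call the window *good* if $\|G_i-\mathrm{Id}\|\le1/2$. By Hoeffding's inequality, it fails to be good with probability $O(e^{-cm})$ for some $c>0$.

On a good window, $(HU)_i=z_i^\top G_i^{-1}\xi_i$. Define $R_i$ by
$$\phi(X_i,\tilde V_i)=\phi(X_i,U_i)-\lambda_A^\top\xi_i-\eta_i^\top\xi_i+R_i .$$
Taylor's formula gives $|R_i|\lesssim|\xi_i|^2+\|G_i-\mathrm{Id}\|\,|\xi_i|$ on a good window, and $|R_i|\lesssim1+|\xi_i|$ always. Hence $ER_i^2\lesssim\kappa_A/m^2$.

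**The first error in (5).** Each subject belongs to exactly $m$ windows, so $\sum_i\xi_i=\sum_iz_iU_i$ within a stratum. By (7) and (8), the coordinate of $\sqrt n\,\mathbb E_n(\hat{\mathbf u}-Z)$ equals
$$n^{-1/2}\sum_i\tilde I_i\Delta_i+O(m^{-1/2}),\qquad \Delta_i=R_i-\eta_i^\top\xi_i .$$

Consider a stratum of size $N$. A window meets at most $2m-1$ windows, so $\operatorname{var}(\sum_iR_i)\lesssim N\kappa_A/m$. Next,
$$\sum_i\eta_i^\top\xi_i=\frac1m\sum_i\sum_{j\in w(i)}\eta_i^\top z_jU_j .$$
Since $N\ge2m$, no unordered pair $\{i,j\}$ occurs twice. Both $\eta_i$ and $z_jU_j$ have mean zero, so the $Nm$ summands are uncorrelated. The variance of this sum is thus also $O(N\kappa_A/m)$.

The conditional mean of $\Delta_i$ is a number $\bar\Delta_A$, with $|\bar\Delta_A|\lesssim\kappa_A^{1/2}/m$. **It depends on the cube but not on the dose**, because every window in $A$ consists of $m$ independent draws from the same law. Write $A_i$ for the cube of subject $i$, and decompose
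$$\sum_i\tilde I_i\Delta_i=\sum_i\tilde I_i(\Delta_i-\bar\Delta_{A_i})+\sum_i\tilde I_i\bar\Delta_{A_i}.$$
Strata are conditionally independent, so the first sum has second moment $O(n/m)$. Unconditionally, the second is a sum of i.i.d. terms, which have mean zero because $D\perp X$. Its variance is $O(n/m^2)$. This gives the required bound.

**The second error in (5).** Let $\hat\phi'_j=\phi'(X_j,\hat V_j)$. Suppose first that $w(j)$ is good for every $j\in w(i)$. For these $j$ we have $|H_{ij}|\lesssim1/m$ and $|\hat V_j-U_j|\lesssim|\xi_j|+m^{-1/2}$. Consequently,
$$|(H\hat\phi')_i-z_i^\top\lambda_A|\lesssim\frac1m\sum_{j\in w(i)}|\hat V_j-U_j|+\Big|\frac1m\sum_{j\in w(i)}\eta_j\Big|+\|G_i-\mathrm{Id}\| .$$
On this event, the right side and $\hat V_i-U_i$ have $L_4$ norms $O(\kappa_A^{1/4}m^{-1/2})$. The coordinate of $\hat Z_i-Z_i$ is $\tilde I_i$ times
$$\phi(X_i,\hat V_i)-\phi(X_i,U_i)-(\hat V_i-U_i)(H\hat\phi')_i-U_i\{(H\hat\phi')_i-z_i^\top\lambda_A\}.$$
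By Hölder's inequality, its second moment on this event is $O(\kappa_A/m)$.

The complementary event has probability $O(me^{-cm})$. There the coordinate is at most a constant times $\sqrt m\{1+(\sum_{j\in w(i)}U_j^2)^{1/2}\}$, whose fourth moment is $O(m^4\kappa_A)$. By Cauchy–Schwarz, the contribution is again $O(\kappa_A/m)$. This proves (5), and Lemma 1 gives part 2.

**Part 3.** Couple a single observation $O_n\sim Q_n$ with $O\sim P$ so that $\Pr(O_n\ne O)\to0$. The fourth-moment bounds imply that $C_n\to C$ and $\psi_n\to\psi$ in $L_2$. Let $\mathcal T_n$ be either $E(\cdot\mid X_n)$ or the projection $\Pi_n$ based on $X_n$. We claim that
$$F_n\to F\ \text{in }L_2\quad\Longrightarrow\quad \mathcal T_nF_n\to E(F\mid X)\ \text{in }L_2. \tag{9}$$
The $\mathcal T_n$ are contractions, so it suffices to take $F_n=F$ in a set with dense span. If $F=g(X)$ with $g$ continuous, the claim follows from the coupling and uniform continuity. If $F$ is bounded with $E(F\mid X)=0$, then $\mathcal T_nF=g_n(X_n)$ for uniformly bounded functions $g_n$, and
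$$E(\mathcal T_nF)^2=E[F\{g_n(X_n)-g_n(X)\}]\to0 .$$
These two types span a dense set, which proves (9).

Since $\tau_k(X)=E\{(I_k/\pi_k-I_1/\pi_1)C\mid X\}$, (9) gives $W_n\to W$ in $L_2$. A second application gives $U_n\to W-E(W\mid X)=V$. A third gives $\Pi_n\phi'(X_n,U_n)\to E\{\phi'(X,V)\mid X\}$, and these functions are uniformly bounded. Hence (7) converges in $L_2$ to $Z(\tilde I\phi)$. Applying (6) to fixed finite combinations proves part 3. ∎

### A.4 Proof of Proposition 2

We use two results from van der Vaart (2000). Consider paths $P_\alpha$ that are differentiable in quadratic mean (DQM) at zero with score $S$, and along which $\theta$ has derivative $E\psi S$.

First, if the scores form a linear space, the projection of $\psi$ on its closure is the efficient influence function. Its variance bounds that of every regular estimator, and an estimator with this influence function is efficient (Theorem 25.20 and Lemma 25.23).

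Second, for each path with $S\ne0$ and any estimators $T_n$, Theorem 8.11 gives
$$\sup_{F}\liminf_n\max_{t\in F}E_{t/\sqrt n}\min\big[L,\ n\{T_n-\theta(P_{t/\sqrt n})\}^2\big]\ge E\min(L,G^2). \tag{10}$$
Here $F$ ranges over finite sets, and $G\sim N\{0,(E\psi S)^2/ES^2\}$. Randomized estimators are covered by appending an independent uniform variable to each observation.

**Paths.** Choose bounded functions $a_0(X)$, $a_1(X,V)$ and $a_2(O)$ with
$$Ea_0=0,\qquad E(a_1\mid X)=E(a_1V\mid X)=0,\qquad E(a_2\mid X,D,C)=0 .$$
Multiply the densities of $X$, of $V$ given $X$, and of $Y$ given $(X,D,C)$ by $1+\alpha a_0$, $1+\alpha a_1$ and $1+\alpha a_2$, respectively. Also replace $h$ by $h+\alpha g+O(\alpha^2)$. Under 3P this is done by moving $\gamma$, so $g$ is any element of $\mathcal G$. Under 3N we use $h+\alpha g$ with $g$ polynomial in $x$, and such functions are dense in $\mathcal G$.

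Regularity implies that $\sqrt f$ has a $v$-derivative with uniformly bounded $L_2(dv)$ norm. By continuity of translation in $L_2$ and dominated convergence, the path is DQM with score
$$S=a_0+a_1+a_2+g\ell .$$

If $Y$ is unbounded, we modify the path by setting $Y=0$ where the likelihood ratio of $(X,D,C)$ exceeds 2. On that set $\sqrt{p_\alpha}\lesssim\sqrt{p_\alpha}-\sqrt{p_0}$ for the corresponding densities, so DQM shows that its $P_\alpha$-probability is $o(\alpha^2)$. The score is unchanged, and $E_\alpha Y^4$ stays bounded. The path therefore lies in the model after enlarging $M$. Because $\theta$ is the mean of $\sum_kc_kI_kY/\pi_k$, whose second moment is bounded along the path, its derivative is $E\psi S$.

**The orthogonal complement.** The bounded $a_1$ are dense among all square-integrable functions satisfying their two constraints. To see this, take a bounded, compactly supported $B(v)$ with $\int B\,dv=0$ and $\int vB\,dv=1$. The map
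$$a\mapsto a-E(a\mid X)-E(aV\mid X)\,B(V)/f(V\mid X)$$
is continuous in $L_2$ and preserves boundedness. It enforces both constraints and fixes functions that already satisfy them.

It follows that the mean-zero functions orthogonal to all $a_0,a_1,a_2$ form the space
$$\mathcal U=\{u(D,X,V)\in L_2:\ E(u\mid X,V)=g_0(X)V\text{ for some }g_0\}.$$
Those orthogonal to all scores form
$$\mathcal K=\{u\in\mathcal U:\ \Pi E(u\ell\mid D,X)=0\}.$$

Integration by parts gives $E(u'\mid D,X)=E(u\ell\mid D,X)$ for the working terms and for the function in (4). It also gives $E(V\ell\mid X)=1$. Thus (2) extends to the operator
$$u\mapsto u-V\,\Pi E(u\ell\mid D,X).$$
By regularity this operator is bounded. It maps $\mathcal U$ into $\mathcal K$ and is the identity on $\mathcal K$.

Every $u\in\mathcal U$ can be written as $\sum_k(I_k-\pi_k)u(d_k,X,V)+g_0(X)V$. Hence the two types of working terms span a dense subspace of $\mathcal U$. Under 3N the operator sends the second type to zero, so omitting it changes nothing. We conclude that $\mathcal Z=\mathcal K$ in both cases. Therefore $e_*$ is the efficient influence function, which proves part 1.

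**Part 2.** Under 3N, the condition $E(u\ell\mid D,X)=0$ forces $g_0=0$. So $\mathcal K$ consists of the functions of $(D,X,V)$ with $E(u\mid X,V)=0$ and $E(u\ell\mid D,X)=0$. The projections imposing these two constraints commute, because $(X,V)\perp D$. The projection of $\psi$ on $\mathcal K$ is therefore
$$\sum_kc_k(I_k/\pi_k-1)\{E(\nu_k\mid X)-\mu_k+r_k\}.$$
Since $E(r_k\mid X)=0$, taking its variance gives (3).

Now let $s>q/2$. For each path and fixed $t$, the laws $P^n$ and $P^n_{t/\sqrt n}$ are mutually contiguous. By Proposition 1(2), $\hat\sigma^2$ estimates the respective $\sigma_n^2$ under both, so $\sigma_n^2(P_{t/\sqrt n})-\sigma_n^2(P)\to0$. The truncated risk of $\hat\theta$ in (10) is thus at most $\sigma_n^2(P)+o(1)$. Letting $L\to\infty$ and $S\to e_*$ gives $\liminf\sigma_n^2(P)\ge\sigma_*^2$. Proposition 1(3) gives the reverse inequality, and the normal limit follows. ∎

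### A.5 Proof of Proposition 3

**Upper bounds.** For $s>q/2$, Proposition 1 bounds the limiting truncated risk of $\hat\theta$ by $\sigma_*^2(P)$ along every sequence $Q_n\to P$. A subsequence argument gives $\mathcal R_s(P)\le\sigma_*^2(P)$.

For any $s$, we may instead use only the terms $(I_k-\pi_k)\phi(X,0)$. Then $\hat{\mathbf u}=\hat Z=Z$, and Lemma 1 and the same argument give $\mathcal R_s(P)\le\sigma_X^2(P)$.

**Lower bound for $s>q/2$.** Since $Y$ is bounded and $M'<M$, the unmodified paths of Section A.4 lie in $\mathcal N_s$ for small $\alpha$. Inequality (10), with $S\to e_*$, gives $\mathcal R_s(P)\ge\sigma_*^2(P)$.

The remaining steps prove the lower bound for $s<q/2$.

**A path with a hidden sign.** Let $B_1,\dots,B_K$ be smooth, compactly supported functions of $(x,v)$, and put $g_k(x)=\int B_k(x,v)\,dv$. For $\epsilon\in\{-1,1\}^K$ and a small fixed $\rho>0$, define
$$f_\epsilon=f+\rho\sum_k\epsilon_k(B_k-g_kf).$$
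This is a conditional density with $f_\epsilon/f=1+O(\rho)$ and bounded Fisher information for location.

Generate one subject as follows. Draw $X$ from its law tilted by $1+\alpha a_0$. Independently draw the dose and a uniformly distributed $\epsilon$. At dose $d_k$, set
$$C=h(d_k,X)+\alpha\{g_k(X)+\epsilon_k/\rho\}+V,\qquad V\sim f_\epsilon(\cdot\mid X). \tag{11}$$
Finally, draw $Y$ from its original conditional law given $(X,D,C)$, tilted by $1+\alpha a_2$. Let $\bar P_\alpha$ be the resulting law of $O$. Then $\bar P_0=P$.

The joint law of $(\epsilon,O)$ is DQM, as in Section A.4. Marginalization preserves DQM and replaces the score by its conditional expectation (Le Cam and Yang, 1988). Averaging over signs,
$$E_\epsilon\{(g_k+\epsilon_k/\rho)f_\epsilon'\}=g_kf'+(B_k'-g_kf')=B_k' .$$
Hence $\bar P_\alpha$ has score
$$S=a_0+a_2-\sum_kI_kB_k'/f, \tag{12}$$
which does not depend on $\rho$. As $Y$ is bounded, $\theta$ has derivative $E\psi S$.

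A square-integrable function of $(X,V)$ that is orthogonal to every $B'/f$ has zero distributional derivative in $v$, after multiplication by the density of $X$. It therefore depends only on $X$. Consequently, the mean-zero functions orthogonal to all scores (12) are exactly $\{u(D,X):E(u\mid X)=0\}$, and
$$\sup_S\ (E\psi S)^2/ES^2=\sigma_X^2(P). \tag{13}$$

**Embedding the path in the model.** Choose $a$ with $1/q<a<1/(2s)$, which is possible because $s<q/2$. Divide $[0,1]^q$ into $J=\lceil n^a\rceil^q$ equal cubes, so that $n/J\to0$. Let $\varphi_n$ be a smooth function with values in $[0,1]$ that vanishes near all cube boundaries. Choose it to equal one outside a fraction $O(1/\log n)$ of each cube, with derivatives of order $j$ bounded by $O\{(n^a\log n)^j\}$.

Fix $t$ and put $\alpha=t/\sqrt n$. Assign one sign vector $\epsilon_A$ to each cube $A$. Define $Q_{t,\epsilon}$ by the construction above, with two changes: all subjects in $A$ use the fixed signs $\epsilon_A$, and $\epsilon_k/\rho$ in (11) is multiplied by $\varphi_n(X)$.

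Under $Q_{t,\epsilon}$ the error has the same conditional law in every arm. Its conditional mean can be absorbed in $h(d_1,\cdot)$, so Assumption 2 holds. The dose effects change in Hölder norm by $O\{n^{-1/2}(n^a\log n)^s\}=o(1)$. The TV distance from $P$, and the change in the fourth moments, are $O(\rho)+o(1)$. Given $\delta$, we can therefore fix $\rho$ so that all $Q_{t,\epsilon}$ eventually belong to $\mathcal N_s$ and lie within $\delta$ of $P$.

**Comparing the experiments.** Let $\bar Q_t$ be the average of $Q_{t,\epsilon}^n$ over independent uniform signs. Starting from a sample from $\bar P_\alpha$, apply the following transformation, which does not use $t$.

1. Keep all covariates.
2. Keep the full data of every subject who is alone in a cube.
3. For each cube with two or more subjects, draw one new sign vector and regenerate their $(D,C,Y)$ using $\alpha=0$.

Both the output and $\bar Q_t$ have the same joint law of covariates and cube signs, where a subject who is alone supplies the sign of that cube. Given these variables, both are product measures.

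Translating a density with Fisher information $\mathcal I$ by $y$ changes it by at most $y^2\mathcal I/4$ in squared Hellinger distance. The squared distance between corresponding factors is therefore $O[\alpha^2\{1-\varphi_n(X_i)\}^2]$ for a subject who is alone, and $O(\alpha^2)$ otherwise. A given subject shares a cube with probability $O(n/J)$. Subadditivity of squared Hellinger distance gives
$$\mathrm{TV}(\text{output},\bar Q_t)^2\lesssim t^2(1/\log n+n/J)\to0. \tag{14}$$

It remains to compare the targets. As a function of the signs, $\theta(Q_{t,\epsilon})$ is a sum of $J$ independent terms, each of size $O(1/J)$. Its variance is $O(1/J)=o(1/n)$. Its mean is the target under the one-subject mixture. By the translation bound, that mixture is within Hellinger distance $o(n^{-1/2})$ of $\bar P_\alpha$. Since $Y$ is bounded,
$$\theta(Q_{t,\epsilon})=\theta(\bar P_\alpha)+o_p(n^{-1/2}). \tag{15}$$

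Now take any estimators $T_n$ and apply them to the transformed sample. This gives randomized estimators for the family $\bar P_\alpha$. The loss $\min(L,y^2)$ is bounded and Lipschitz. By (14) and (15), for each fixed $t$ their risk is within $o(1)$ of the average risk of $T_n$ over the laws $Q_{t,\epsilon}$. That average is at most the supremum in the definition of $\mathcal R_s(P)$.

Apply (10) to $\bar P_\alpha$. The resulting bound does not depend on $\delta$, because the score (12) does not depend on $\rho$. Letting $\delta\downarrow0$ and $L\to\infty$, and then using (13), we obtain $\mathcal R_s(P)\ge\sigma_X^2(P)$. ∎
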